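# The Exact Capacity of Nonparametric Hopfield Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonparametric Hopfield model reads its memory through a fixed map into $D$ features and a learned weight matrix. Linear attention and random feature memories are examples. We determine how many random patterns the best such model can recall from corrupted queries, over all feature maps and all learning rules. The answer is $\Lambda(D)$, the sum of the $D$ largest squared singular values of the query noise. For mean-square retrieval in dimension $d$, this is exact up to a factor $\mathrm{poly}(d)\log D$ for every $D$. For $e^{\alpha d}$ patterns with basins of radius $R$, we obtain a sharp threshold $D=e^{\delta^\star d}$ with an explicit $\delta^\star>\alpha$. Above it, a Hebbian model built from spherical harmonics retrieves from every point of every basin in one step, at any load below the point where the basins start to overlap. Below it, no weights and no normalization map all basins strictly into themselves. The same threshold governs the weight norm of infinite-dimensional kernels, where the softmax kernel is optimal. The proof also gives a version of Cover's theorem for noisy inputs.

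## 1 Introduction

We study the limits of making modern Hopfield models efficient by feature maps. Hu et al. (2025) recast memory storage as regression: fix a feature map $\Phi$, and fit $W$ so that $W\Phi(x)$ sends corrupted patterns to clean ones. The softmax model of Ramsauer et al. (2021) corresponds to an infinite-dimensional $\Phi$. Finite-dimensional choices give linear and random feature Hopfield models, whose retrieval cost depends on the number $D$ of features and not on the number $M$ of memories.

Whether this is a saving depends on how large $D$ must be. Three questions are open.

- **(P1) Capacity with Basins.** Hu et al. (2025, Appendix B) leave the capacity of these models unanalyzed. Counting arguments bound $M$ by $D$, up to factors polynomial in the dimension, but they do not see the basin radius.
- **(P2) Optimal Features.** The framework admits any $\Phi$, and it is not known which is best.
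- **(P3) The Value of Learning.** Fitted weights can cancel crosstalk on the basins, an exponentially small part of the space, and behave arbitrarily elsewhere. A signal-to-noise analysis of the Hebbian rule does not limit them.

**Overview of Our Theoretical Results.** One quantity, the spectral capacity $\Lambda(D)$, answers all three. For **(P1)**, no model stores more than $\Lambda(D)\,\mathrm{poly}(d)\log D$ random patterns (Theorem 4.1), and the resulting exponent is exact (Theorem 4.2). For **(P2)**, spherical harmonics and a designed family of Gaussian features attain this limit (Theorem 3.1 and Proposition 3.1). For **(P3)**, both constructions are Hebbian, so with the right features learning gains nothing in the exponent.

**Contributions.**

- We find the exact trade-off between features, patterns and basin radius. The upper bound on capacity assumes nothing about $\Phi$ beyond measurability, and nothing about the size or precision of $W$.
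- We show that at exponential load every fixed feature map needs $M^{1+c}$ features, with $c>0$ depending on the load and radius. Its state is therefore larger than the list of patterns kept by softmax attention.
- We extend the theory to norm-bounded kernels (Corollary 4.2.1) and to key–value memories under general symmetric noise (Theorem 4.3).

**Notations.** Throughout, $d\ge3$, $\mathbb S$ is the unit sphere in $\mathbb R^d$, and logarithms are natural. For functions, $\|\cdot\|$ is the $L^2$ norm under the relevant probability measure. For vectors, $|\cdot|$ is the Euclidean norm. We fix $R\in(0,1)$ and set $\rho=\sqrt{1-R^2}$. "With high probability" refers to $d\to\infty$.

**Organization.** Section 2 defines the model. Section 3 constructs optimal models, and Section 4 shows that none does better. Appendix C contains the proofs.

### 1.1 Related Work

**Modern and Kernel Hopfield Models.** Krotov and Hopfield (2016), Demircigil et al. (2017) and Ramsauer et al. (2021) obtain polynomial and exponential capacities. Lucibello and Mézard (2024) compute thresholds for the softmax rule. Iatropoulos et al. (2022) train kernel memories, and Hoover et al. (2024) approximate dense memories by random features. These works analyze particular kernels. Our harmonic model is a spherical analogue of higher-order Hebbian networks (Baldi and Venkatesh, 1987; Newman, 1988), with order proportional to $d$.

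**Capacity of Linear Readouts.** The classical results are due to Cover (1965) and Gardner (1988). Barnfield et al. (2026) and Giorlandino et al. (2026) give sharp thresholds for linear associative memories. Guo et al. (2026) prove a parameter-counting bound for all linear reads, and Zhang et al. (2026) study crosstalk with finitely many features. Both of the latter papers leave corrupted queries outside their scope. Babadi and Sompolinsky (2014) and Chung et al. (2018) study noisy clusters and manifolds for specified random representations. To our knowledge, the optimum over all representations was not known.

**Dimension Lower Bounds.** Spectral and symmetrization arguments bound the number of features needed to represent a function class on its whole domain (Forster, 2002; Kamath et al., 2020; Bun and Juvekar, 2026). Here the model is constrained only on a few random basins. We borrow the leverage reweighting of Cohen et al. (2015), a relative of Forster's transform, and the golfing scheme of Gross (2011). The new steps are a variance bound for averages over a basin (Lemma C.2) and a version of golfing with nonnegative weights.

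## 2 Background: Nonparametric Hopfield Models

The patterns $\xi_1,\dots,\xi_M$ are independent and uniform on $\mathbb S$. The basin of $\xi_\mu$ is $\mathcal S_\mu=\{x\in\mathbb R^d:|x-\xi_\mu|\le R\}$.

**Definition 2.1 (Model with $D$ Features).** Fix a Borel map $\Phi:\mathbb R^d\to\mathbb R^D$, possibly random but independent of the patterns. The retrieval dynamics is
$$\mathcal T(x)=\frac{W\Phi(x)}{h(x)},\qquad W\in\mathbb R^{d\times D},\quad h:\mathbb R^d\to(0,\infty).$$
Both $W$ and $h$ may depend on the patterns in any way.

This includes the regression model of Hu et al. (2025) with finitely many features, and their linear and positive random feature models. A fixed rule for masking features according to the query is part of $\Phi$.

**Definition 2.2 (Storage and Retrieval).** The pattern $\xi_\mu$ is *stored* if $\mathcal T$ maps $\mathcal S_\mu$ into its interior. It is *$\epsilon$-retrieved* if $|\mathcal T(x)-\xi_\mu|\le\epsilon$ for all $x\in\mathcal S_\mu$.

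This is the invariance condition of Hu et al. (2025), made strict so that the identity map stores nothing.

We also consider random queries. Let $P_\xi$ be the uniform law on $\{z\in\mathbb S:\langle z,\xi\rangle=\rho\}$. For $z\sim P_\xi$, the query $x=\rho z$ is at distance exactly $R$ from $\xi$.

**Definition 2.3 (Mean-Square Retrieval Error).**
$$\mathcal L(W)=\frac1M\sum_{\mu=1}^M\int|W\Phi(\rho z)-\xi_\mu|^2\,dP_{\xi_\mu}(z).$$

Returning the query unchanged gives error $R^2$. Since $\mathbb E[\xi\mid z]=\rho z$, this is the best that can be done without any memory.

## 3 Optimal Nonparametric Hopfield Models

**High-Level Overview.** Section 3.1 defines the spectral capacity and computes its exponent. Section 3.2 attains it, first in mean square and then on whole basins.

### 3.1 Spectral Capacity

The noise operator $(Af)(\xi)=\int f\,dP_\xi$ multiplies the spherical harmonics of degree $\ell$ by $\sigma_\ell=Q_\ell(\rho)$. Here $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$. These harmonics form a space of dimension $N_\ell$.

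**Definition 3.1 (Spectral Capacity).** For $D\ge1$,
$$\Lambda(D)=\max\Big\{\sum_\ell t_\ell N_\ell\sigma_\ell^2\ :\ 0\le t_\ell\le1,\ \sum_\ell t_\ell N_\ell\le D\Big\}.$$

For integer $D$, this is the sum of the $D$ largest squared singular values of $A$. We have $1\le\Lambda(D)\le D$, and $\Lambda(cD)\le c\Lambda(D)$ for $c\ge1$.

Put $\kappa_R=(1-R)/(2R)$. For $0<\kappa\le\kappa_R$, write $y=1+2\kappa$ and $\Delta=\sqrt{1-y^2R^2}$, and define
$$H(\kappa)=(1+\kappa)\log(1+\kappa)-\kappa\log\kappa,$$
$$C_R(\kappa)=\log\frac1R+y\operatorname{artanh}\frac{\Delta}{y\rho}-\operatorname{artanh}\frac{\Delta}{\rho}.$$

**Lemma 3.1 (Exponents).** The functions $H$, $C_R$ and $H-C_R$ are continuous and strictly increasing, and they tend to $0$ as $\kappa\downarrow0$. Also $C_R(\kappa_R)=\log(1/R)$. If $\ell/d\to\kappa\in(0,\kappa_R)$ and $d^{-1}\log D\to H(\kappa)$, then
$$\frac{\log N_\ell}{d}\to H(\kappa),\qquad \frac{\log (N_\ell\sigma_\ell^2)}{d}\to C_R(\kappa),\qquad\frac{\log\Lambda(D)}{d}\to C_R(\kappa).$$

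*Proof.* See Appendix C.1. ∎

### 3.2 Gaussian Feature and Harmonic Hopfield Models

Both models use only the direction $z=x/|x|$ of the query, and we set $\Phi(0)=0$. Let $(Y_{\ell k})_{k\le N_\ell}$ be an orthonormal basis of the harmonics of degree $\ell$.

**Gaussian Feature Model.** Take optimal $t_\ell$ in Definition 3.1. The features $\varphi_1,\dots,\varphi_D$ are independent copies of $D^{-1/2}\sum_{\ell,k}\sqrt{t_\ell}\,\gamma_{\ell k}Y_{\ell k}$, where the $\gamma_{\ell k}$ are independent standard Gaussians. Set
$$K(z,\xi)=\frac1{\Lambda(D)}\sum_{j=1}^D\varphi_j(z)\,(A\varphi_j)(\xi),$$
$$W\Phi(x)=\sum_\mu\xi_\mu K(z,\xi_\mu)-(M-1)\,\mathbb E_\xi[\xi K(z,\xi)].$$
This is a centered Hebbian rule in which the features of each key are averaged over the noise.

**Proposition 3.1.** For all $d,R,D,M$, this model satisfies $\mathbb E\,\mathcal L(W)\le3M/\Lambda(D)$.

*Proof.* See Appendix C.2. ∎

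**Harmonic Model.** The $N_\ell$ features $(Y_{\ell k}(z))_k$, Hebbian weights and the usual attention denominator give
$$\mathcal T_{\rm Harm}(x)=\frac{\sum_\mu Q_\ell(\langle z,\xi_\mu\rangle)\,\xi_\mu}{\sum_\mu Q_\ell(\langle z,\xi_\mu\rangle)}.$$
Where the denominator is not positive, we replace it by $1$.

Retrieval from whole basins requires disjoint basins. For $R<1/\sqrt2$, the threshold load for disjointness is $\alpha_{\rm pack}=-\frac12\log(2R\rho)$ (Appendix B).

**Theorem 3.1 (One-Step Retrieval from Whole Basins).** Let $R<1/\sqrt2$, $0<\kappa<\kappa_R$ and $0<\alpha<\min\{C_R(\kappa),\alpha_{\rm pack}\}$. Let $\ell=\lfloor\kappa d\rfloor$ and $M=\lceil e^{\alpha d}\rceil$. There is $c>0$ such that, with high probability, $\mathcal T_{\rm Harm}$ $e^{-cd}$-retrieves every pattern.

*Proof.* See Appendix C.3. ∎

## 4 Theoretical Analysis

### 4.1 A Limit for All Features and All Learning Rules

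**Theorem 4.1 (Universal Upper Bound).** Let $\Phi$ be any map into $D$ features, and put $\Gamma=d^5R^{-4}\Lambda(D)$. Then:

1. The probability that some $W$ and $h$ store all $M$ patterns is at most $9dD\exp(-M/(65\Gamma))$.
2. $\displaystyle \mathbb E\inf_W\mathcal L(W)\ge R^2\Big(1-21\sqrt{\Gamma\log(edD)/M}\Big)$.

*Proof Sketch.* Storage forces $\mathcal T(x)-x$ to point inward on the boundary of each basin. This gives a family of linear inequalities in $W$. We show that their nonnegative combinations approximate every linear functional, so they cannot all hold strictly. After reweighting the queries, one random basin gives an unbiased estimate of any target functional, with nonnegative weights and relative variance $O(\Gamma)$. Each fresh batch of $O(\Gamma)$ basins then halves the residual. See Appendix C.4. ∎

**Remark 4.1 (Multiple Updates).** Part 1 uses only the condition $\langle\mathcal T(x)-x,\xi_\mu-x\rangle>0$ on $\partial\mathcal S_\mu$. It therefore covers iterated, damped and continuous-time dynamics that enter each basin strictly, however slowly they converge.

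### 4.2 Memory Capacity

For $0<\alpha<\log(1/R)$, define
$$\delta^\star(\alpha,R)=H\big(C_R^{-1}(\alpha)\big).$$
Lemma 3.1 gives $\delta^\star>\alpha$.

**Theorem 4.2 (Exact Capacity).** Let $0<\alpha<\log(1/R)$ and $\delta>0$. Let $M=\lceil e^{\alpha d}\rceil$ and $D=\lceil e^{\delta d}\rceil$.

1. Suppose $\delta<\delta^\star$. For every sequence of feature maps, with high probability no model stores all patterns. Moreover, $\liminf_d\mathbb E\inf_W\mathcal L(W)\ge R^2$.
2. Suppose $\delta>\delta^\star$. There is $c>0$ such that the Gaussian feature model has $\mathbb E\mathcal L\le e^{-cd}$ for large $d$. If also $R<1/\sqrt2$ and $\alpha<\alpha_{\rm pack}$, then a harmonic model with at most $D$ features $e^{-cd}$-retrieves every pattern with high probability.

*Proof.* If $\delta<\delta^\star$, Lemma 3.1 shows that $M/\Lambda(D)$ grows exponentially, and Theorem 4.1 applies. If $\delta>\delta^\star$, choose $\kappa<\kappa_R$ with $C_R(\kappa)>\alpha$ and $H(\kappa)<\delta$. Then apply Lemma 3.1, Proposition 3.1 and Theorem 3.1. ∎

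**Remark 4.2 (The Cost of Error Correction).** The load $\log(1/R)$ is the Shannon limit for nearest-neighbor decoding of a random spherical code. As $\alpha$ approaches it, $\delta^\star$ tends to $H(\kappa_R)$, which is the exponent of Kabatiansky and Levenshtein (1978) at angle $\arcsin R$. At this load, mean-square retrieval needs about $M^{1.38}$ features for $R=0.5$ and $M^{2.07}$ for $R=0.9$. The power $H(\kappa_R)/\log(1+2\kappa_R)$ is unbounded as $R\to1$. For disjoint basins the gap is smaller: about $M^{1.06}$ at $R=0.5$ and $\alpha=\alpha_{\rm pack}$.

With infinitely many features, the natural resource is the regularizer $\|W\|_F^2$ of support vector regression. It obeys the same law.

**Corollary 4.2.1 (Optimality of the Softmax Kernel).** Let $\alpha,\delta,M$ be as in Theorem 4.2. Let $\Phi$ map into the unit ball of a separable Hilbert space, and put $\mathcal L^\star=\inf\{\mathcal L(W):\|W\|_F^2\le e^{\delta d}\}$.

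1. If $\delta<\delta^\star$, then $\liminf_d\mathbb E\mathcal L^\star\ge R^2$ for every sequence of such maps.
2. If $\delta>\delta^\star$, then $\mathbb E\mathcal L^\star\to0$ for the kernel $e^{\beta(\langle z,z'\rangle-1)}$ with $\beta=\kappa(1+\kappa)d$. Here $\kappa<\kappa_R$ is any value with $C_R(\kappa)>\alpha$ and $H(\kappa)<\delta$.

*Proof.* See Appendix C.5. ∎

### 4.3 Cover's Theorem with Noise

A *symmetric noise model* is a random pair $(\xi,z)$ of a pattern and a query, of one of two kinds. It is either the spherical pair above, or it is uniform on one orbit of a group acting on a finite set of patterns and a finite set of queries. Flipping or erasing a fixed number of coordinates gives examples. Let $P_\xi$ be the law of $z$ given $\xi$, and define $A$ and $\Lambda$ as before.

**Theorem 4.3 (Key–Value Memories).** In a symmetric noise model, give $M$ independent patterns independent uniform labels $y_\mu\in\{\pm1\}$. Let $f$ range over the span of any $D$ fixed measurable functions of the query.

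1. The probability that some $f$ satisfies $y_\mu f>0$ $P_{\xi_\mu}$-almost everywhere for all $\mu$ is at most $9D\exp(-M/(65\Lambda(D)))$.
2. The error $M^{-1}\sum_\mu\int(f-y_\mu)^2dP_{\xi_\mu}$ has expected infimum at least $1-21\sqrt{\Lambda(D)\log(eD)/M}$.
3. With Gaussian features, $f=\sum_\mu y_\mu K(\cdot,\xi_\mu)$ has expected error at most $3M/\Lambda(D)$.

*Proof.* See Appendices C.2 and C.4. ∎

Thus the mean-square capacity is $\Lambda(D)$ up to a logarithmic factor. Without noise, part 1 gives Cover's bound up to that factor.

**Example 1 (Partial Queries Need Nearly $M^2$ Features).** Fix $\epsilon\in(0,1)$ and integers $\ell\ge1/\epsilon$ and $k>2\ell(1+\epsilon)/\epsilon$. Draw $M=q^\ell$ words from $\{1,\dots,q\}^d$, where $q=\lceil d^{1+\epsilon}\rceil$. A query reveals $k$ positions of a word. Since $M^2d^kq^{-k}\to0$, with high probability every query identifies its word. So the list of $Md\le M^{1+\epsilon}$ symbols, with the labels, answers all queries.

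The operator $AA^*$ multiplies a character of $\mathbb Z_q^d$ supported on $j$ positions by $\binom kj/\binom dj$, the probability that all $j$ are revealed. Hence $\Lambda(D)\le2^kq^{\ell-1}+D(k/d)^\ell$. For $D\le M^{2-\epsilon}$, this is $Md^{-\Omega(1)}$. By part 1, with high probability no linear readout of $M^{2-\epsilon}$ fixed features answers all queries with the correct sign.

## 5 Conclusion and Discussion

With corrupted queries, the capacity of a nonparametric Hopfield model is set by $\Lambda(D)$, the part of the noise spectrum that $D$ features can capture.

**Comparing with Existing Works.** Counting bounds give $\delta\ge\alpha$ at every radius. Theorem 4.2 replaces this by the exact boundary $\delta=\delta^\star(\alpha,R)$. Its upper bound on capacity applies to the linear and random feature models left open by Hu et al. (2025), and to any other fixed feature map.

**Accuracy–Efficiency Tradeoff.** At low temperature, softmax attention performs nearest-neighbor decoding with $dM$ stored numbers. At exponential load, a fixed feature map needs $dM^{\delta^\star/\alpha-o(1)}$ weights for the same task. A smaller state therefore requires features that depend on the patterns, or a readout outside Definition 2.1.

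**Limitations and Future Work.** See Appendix A.

# Supplementary Material

## A Limitations and Future Work

The storage bound allows any normalization but asks that all patterns be stored. The mean-square bound allows errors, but its normalization must be independent of the patterns, and hence part of $\Phi$. We do not prove a bound that allows both a pattern-dependent denominator and a constant fraction of failed queries.

We also do not cover sums of heads with different pattern-dependent denominators, masks that select among stored keys, or dynamics that leave a basin and later return. The patterns are uniformly random. The factor $d^5R^{-4}$ is not optimized.

## B Supplementary Theoretical Backgrounds

**Spherical Harmonics.** We use the following standard facts; see Szegő (1975) for those on $Q_\ell$. The dimensions $N_\ell=\binom{\ell+d-1}{d-1}-\binom{\ell+d-3}{d-1}$ increase with $\ell$, and
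$$\sum_kY_{\ell k}(z)Y_{\ell k}(z')=N_\ell Q_\ell(\langle z,z'\rangle).$$
Hence $|Q_\ell|\le1$ on $[-1,1]$ and $\mathbb E_\xi Q_\ell(\langle z,\xi\rangle)^2=1/N_\ell$. The zeros of $Q_\ell$ lie in $(-1,1)$ and are symmetric about $0$. Also,
$$(2\ell+d-2)\,tQ_\ell=(\ell+d-2)Q_{\ell+1}+\ell Q_{\ell-1},\tag{B.1}$$
$$(1-t^2)Q_\ell''-(d-1)tQ_\ell'+\ell(\ell+d-2)Q_\ell=0.\tag{B.2}$$

For the orthonormal polynomials $p_\ell$ of the weight $(1-t^2)^a$ with $a\ge0$, Erdélyi et al. (1994, Theorem 1) prove that $(1-t^2)^{a+1/2}p_\ell(t)^2\le2e(2+\sqrt2a)/\pi$ on $[-1,1]$. The weight has mass at most $2$, so taking $a=(d-3)/2$ gives
$$N_\ell\,Q_\ell(\rho)^2\le3d\,R^{-d}\qquad\text{for all }\ell.\tag{B.3}$$
In particular $\sigma_\ell\to0$, so the maximum in Definition 3.1 is attained with finitely many nonzero $t_\ell$.

**Caps.** For fixed $\theta\in(0,\pi/2)$, a cap of angular radius $\theta$ has measure $(\sin\theta)^{d+o(d)}$. Two basins meet exactly when their centers are within angle $2\arcsin R$. For $R<1/\sqrt2$, this has probability $(2R\rho)^{d+o(d)}$. These events are pairwise independent, so the first and second moment methods give the threshold $\alpha_{\rm pack}$.

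**Symmetric Noise Models.** In a finite model, the eigenspaces of $A^*A$ are invariant under the group. Denote their dimensions by $N_\ell$, their eigenvalues by $\sigma_\ell^2$, and orthonormal bases by $Y_{\ell k}$. The group is transitive on the queries that occur. Hence, as on the sphere,
$$\sum_kY_{\ell k}(z)^2=N_\ell\qquad\text{for every }z.\tag{B.4}$$

**A Matrix Lower Tail.** For independent symmetric matrices $X_\mu$ and $\theta>0$, Tropp (2012, Theorem 3.6) gives
$$\Pr\Big[\lambda_{\max}\Big(\sum X_\mu\Big)\ge t\Big]\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{\theta X_\mu}\Big).$$
Let $S_\mu\succeq0$ be i.i.d. matrices of size at most $\bar D$, with $\mathbb ES=I$ and $\mathbb ES^2\preceq vI$. Then $\mathbb Ee^{-\theta S}\preceq(1-\theta+\theta^2v/2)I$. Taking $X_\mu=-S_\mu$ and $\theta=1/(2v)$ gives
$$\Pr\Big[\lambda_{\min}\Big(\frac1M\sum_{\mu=1}^MS_\mu\Big)\le\frac12\Big]\le\bar D\,e^{-M/(8v)}.\tag{B.5}$$

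## C Proofs of Main Text

### C.1 Lemma 3.1

**Step 1: the exponents.** For $0\le s\le\kappa_R$, put $y=1+2s$ and $\Delta=\sqrt{1-y^2R^2}$. The equation
$$(1+s)r^2-(1+2s)\rho r+s=0\tag{C.1}$$
has roots $r_\pm(s)=(y\rho\pm\Delta)/(2+2s)$, with product $s/(1+s)$. The left side increases with $s$, because $r^2-2\rho r+1>0$. So $r_+$ decreases from $r_+(0)=\rho$.

Let $a=\operatorname{artanh}(\Delta/(y\rho))$ and $b=\operatorname{artanh}(\Delta/\rho)$. Direct differentiation gives
$$y\,\frac{da}{dy}=\frac{db}{dy}=-\frac{\rho y}{\Delta(y^2-1)}.$$
Therefore, on $(0,\kappa_R)$,
$$C_R'=2a=\log(r_+/r_-)=H'+2\log r_+.$$
Thus $C_R'>0$ and $H'-C_R'>0$. As $s\downarrow0$, we have $(y-1)a\to0$. Also $a-b\to\log R$, because $\rho^2-\Delta^2=R^2(y^2\rho^2-\Delta^2)$. Hence $C_R(0+)=0$ and
$$C_R(\kappa)=H(\kappa)+2\int_0^\kappa\log r_+(s)\,ds.\tag{C.2}$$
At $\kappa_R$ we have $\Delta=0$, so $C_R(\kappa_R)=\log(1/R)$.

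**Step 2: the eigenvalues.** Fix $\kappa'<\kappa_R$, let $d$ be large, and consider $j\le\kappa'd$. Put $s_j=j/(d-2)$ and $r_j=Q_{j+1}(\rho)/Q_j(\rho)$. Then $r_0=\rho$, and (B.1) reads
$$(1+s_j)r_j=(1+2s_j)\rho-s_j/r_{j-1}.$$
Comparing with (C.1) gives
$$r_j-r_+(s_j)=\frac{r_-(s_j)}{r_{j-1}}\big(r_{j-1}-r_+(s_j)\big).$$
Since $r_+$ decreases, induction gives $r_j\ge r_+(s_j)>0$. The factor $r_-(s_j)/r_{j-1}$ is then at most $r_-(s_j)/r_+(s_j)$, which is bounded away from $1$. On this range $r_+$ is Lipschitz, so $r_j-r_+(s_j)=O(1/d)$.

Summing logarithms and using Stirling's formula, we get, uniformly for $j\le\kappa'd$,
$$\log\sigma_j=d\int_0^{j/d}\log r_++O(1),\qquad\log N_j=dH(j/d)+O(\log d).\tag{C.3}$$
Together with (C.2), this proves the first two limits.

The same induction works with any $t\in(0,1)$ in place of $\rho$, provided $(1+2\kappa')\sqrt{1-t^2}$ stays below a fixed constant less than $1$. It gives $Q_j(t)>0$ for such $t$. So there is a fixed $\tau\in(0,\rho)$ such that
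$$\text{all zeros of }Q_j\text{ lie in }(-\tau,\tau)\quad\text{for }j\le\kappa'd.\tag{C.4}$$

**Step 3: the capacity.** We have
$$\min\{D,N_\ell\}\,\sigma_\ell^2\le\Lambda(D)\le\sum_{j\le\ell}N_j\sigma_j^2+D\sup_{j>\ell}\sigma_j^2.$$
By (C.3), both the left side and the sum are $e^{dC_R(\kappa)+o(d)}$. Since $H-C_R$ is strictly increasing, we can choose $\kappa'\in(\kappa,\kappa_R)$ with
$$\log(1/R)-H(\kappa')<C_R(\kappa)-H(\kappa).$$
For $\ell<j\le\kappa'd$, (C.3) gives $\sigma_j=O(\sigma_\ell)$. For $j>\kappa'd$, (B.3) gives $\sigma_j^2\le e^{d(\log(1/R)-H(\kappa'))+o(d)}\le\sigma_\ell^2$. So the last term is also at most $e^{dC_R(\kappa)+o(d)}$. ∎

### C.2 Proposition 3.1 and Theorem 4.3(3)

Write $\Lambda=\Lambda(D)$, and let $\varphi$ be one Gaussian feature. By (B.4), $\operatorname{Var}\varphi(z)\le1$.

The law of $\varphi$ is invariant under the group. Hence $\mathbb E_\varphi[(A\varphi)(\xi)^2]$ and $\mathbb E_\varphi[\varphi(z)(A\varphi)(\xi)]$ are constant on the support of $(\xi,z)$. Averaging shows that both equal $\mathbb E\|A\varphi\|^2=\Lambda/D$. So $\bar K=\mathbb E_\varphi K$ equals $1$ on that support.

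For centered jointly Gaussian $X,Y$, we have $\operatorname{Var}(XY)\le2\operatorname{Var}X\operatorname{Var}Y$. Thus $\operatorname{Var}_\varphi K(z,\xi)\le2/\Lambda$ for every pair. Moreover,
$$\bar K(z,\xi)=\Lambda^{-1}\sum_{\ell,k}t_\ell Y_{\ell k}(z)(AY_{\ell k})(\xi).$$
For independent $z$ and $\xi$, this gives $\mathbb E\bar K^2=\Lambda^{-2}\sum t_\ell^2N_\ell\sigma_\ell^2\le1/\Lambda$, and hence $\mathbb EK^2\le3/\Lambda$.

Let $z\sim P_{\xi_\mu}$. The retrieval error is
$$\xi_\mu\big(K(z,\xi_\mu)-1\big)+\sum_{\nu\ne\mu}\big(\xi_\nu K(z,\xi_\nu)-\mathbb E_\xi[\xi K(z,\xi)]\big).$$
Given the features, $z$ and $\xi_\mu$, the summands are independent and centered. The mean square is therefore at most $2/\Lambda+3(M-1)/\Lambda$. With labels, the terms $y_\nu K(z,\xi_\nu)$ are already centered, and the same calculation applies. ∎

### C.3 Theorem 3.1

Write $Q=Q_\ell$, $N=N_\ell$ and $\theta=\arcsin R$. Take $\tau$ from (C.4). Choose $\theta'>\theta$ so close to $\theta$ that
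$$\rho':=\cos\theta'>\tau,\qquad\theta+\theta'<\pi/2,\qquad2\alpha+\log\sin(\theta+\theta')<0.$$

**Step 1: separation.** By a union bound, with high probability all angles between $\xi_\mu$ and $\pm\xi_\nu$, for $\mu\ne\nu$, exceed $\theta+\theta'$. On this event, the direction $z$ of any $x\in\mathcal S_\mu$ satisfies
$$\langle z,\xi_\mu\rangle\ge\rho,\qquad|\langle z,\xi_\nu\rangle|\le\rho'\quad(\nu\ne\mu).\tag{C.5}$$

**Step 2: each crosstalk term is small.** We use Sonin's function
$$G(t)=Q(t)^2+\frac{(1-t^2)Q'(t)^2}{\ell(\ell+d-2)}.$$
By (B.2), $G'=2(d-2)tQ'^2/(\ell(\ell+d-2))$, which is nonnegative on $[0,1]$. By (C.4), $0<Q'(\rho')/Q(\rho')\le\ell/(\rho'-\tau)$. Pairing opposite zeros gives $Q(\rho')\le(\rho'/\rho)^\ell Q(\rho)$. Therefore
$$b:=\max_{|t|\le\rho'}|Q(t)|\le\sqrt{G(\rho')}=O(Q(\rho'))\le e^{-\Omega(d)}Q(\rho).$$

**Step 3: the total crosstalk is uniformly small.** Let $\tilde Q$ be $Q$ with its argument clipped to $[-\rho',\rho']$. Beyond its extreme zeros, $|Q(t)|$ increases with $|t|$. So
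$$|\tilde Q|\le\min\{b,|Q|\},\qquad|\tilde Q-Q|\le|Q|\,\mathbf 1\{|t|>\rho'\}.$$
Put $\hat\xi=(1,\xi)$ and $J(z)=\sum_{\nu=1}^M\hat\xi_\nu\tilde Q(\langle z,\xi_\nu\rangle)$.

For $\ell\ge2$, orthogonality gives $\mathbb E[\hat\xi\,Q(\langle z,\xi\rangle)]=0$. By Cauchy–Schwarz and the choice of $\theta'$, each coordinate of $\mathbb EJ(z)$ is at most
$$MN^{-1/2}\Pr[|\langle z,\xi\rangle|>\rho']^{1/2}\le N^{-1/2}$$
in absolute value.

Each coordinate of $J(z)$ is a sum of $M$ independent terms, bounded by $b$ and with second moment at most $1/N$. Apply Bernstein's inequality, with failure probability $2e^{-d^4}$, at each point of an $e^{-d^2}$-net of $\mathbb S$. Such a net has size $e^{O(d^3)}$. By Markov's inequality for polynomials, $\tilde Q$ is $\ell^2$-Lipschitz. Thus, with high probability,
$$\sup_z|J(z)|\le d^{O(1)}\big(\sqrt{M/N}+b+Me^{-d^2}\big)\le e^{-\Omega(d)}Q(\rho).$$
The last step uses Lemma 3.1 and $\alpha<C_R(\kappa)$.

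**Step 4: retrieval.** Let $x\in\mathcal S_\mu$ and $q=Q(\langle z,\xi_\mu\rangle)\ge Q(\rho)$. By (C.5), the vector $(e_0,e)=\sum_{\nu\ne\mu}\hat\xi_\nu Q(\langle z,\xi_\nu\rangle)$ differs from $J(z)$ by at most $\sqrt2\,b$. Its norm is therefore at most $e^{-\Omega(d)}q$. The denominator $q+e_0$ is positive, and
$$|\mathcal T_{\rm Harm}(x)-\xi_\mu|=\frac{|e-e_0\xi_\mu|}{q+e_0}\le e^{-\Omega(d)}.\qquad∎$$

### C.4 Theorem 4.1 and Theorem 4.3(1–2)

We condition on $\Phi$ and use three auxiliary lemmas. The first is a measure-theoretic form of the reweighting of Cohen et al. (2015).

**Lemma C.1 (Reweighting).** Let $\Psi(z)\in\mathbb R^{D'}$ be measurable, let $\eta\in(0,1)$, and put $L=2D'/\eta$. There is a measurable weight $w(z)\in[0,1]$ with $\Pr[w=1]\ge1-\eta$ such that every $f$ in $V=\{w\langle a,\Psi\rangle:a\in\mathbb R^{D'}\}$ satisfies $\sup f^2\le L\|f\|^2$. In particular, an orthonormal basis $(\phi_j)$ of $V$ has $\sum_j\phi_j^2\le L$ everywhere.

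*Proof.* Discard a set of measure at most $\eta/2$ outside which $\Psi$ is bounded. On it, replace $\Psi$ by $0$; the final weight will be set to $0$ there. After discarding a further null set, $\Psi$ lies in the range of $\mathbb E\Psi\Psi^\top$. We work in that range, the claim being trivial if it is zero.

Start from $w_0=1$ and define
$$\Sigma_i=\mathbb E[w_i^2\Psi\Psi^\top],\qquad w_{i+1}^2=\min\Big\{1,\frac{L}{\Psi^\top\Sigma_i^{-1}\Psi}\Big\}.$$
Each $w_i$ is positive, so $\Sigma_i$ is invertible. By induction, $w_i$ and $\Sigma_i$ are nonincreasing. Hence
$$L\Pr[w_{i+1}<1]\le\mathbb E[w_{i+1}^2\Psi^\top\Sigma_i^{-1}\Psi]=\operatorname{tr}(\Sigma_i^{-1}\Sigma_{i+1})\le D'.$$
The limit $w$ therefore has $\Pr[w<1]\le\eta/2$. The inequality $w_{i+1}^2\Psi\Psi^\top\preceq L\Sigma_i$ passes to the limit, which gives the bound on $f$. For the last claim, apply this bound to $f=\sum_j\phi_j(z)\phi_j$ at the point $z$. ∎

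The second lemma is the step that replaces $D$ by $\Lambda(D)$.

**Lemma C.2 (Basin Averages).** In a symmetric noise model, let $(\phi_j)$ be orthonormal with $\sum_j\phi_j^2\le L$. Then, for every $q\in L^2$,
$$\sum_j\|A(q\phi_j)\|^2\le\Lambda(L)\,\|q\|^2.$$

*Proof.* Normalize $\|q\|=1$, and put $m_\ell=\sum_{j,k}\langle q\phi_j,Y_{\ell k}\rangle^2$. The left side equals $\sum_\ell\sigma_\ell^2m_\ell$. By Parseval's identity,
$$\sum_\ell m_\ell=\mathbb E\Big[q^2\sum_j\phi_j^2\Big]\le L.$$
By Bessel's inequality for $(\phi_j)$ and (B.4),
$$m_\ell=\sum_k\sum_j\langle\phi_j,qY_{\ell k}\rangle^2\le\sum_k\|qY_{\ell k}\|^2=N_\ell.$$
So $t_\ell=m_\ell/N_\ell$ is feasible in Definition 3.1. ∎

We treat the two theorems together, with $\Pi_z=I-zz^\top$ and the following notation.

| | Theorem 4.1 | Theorem 4.3 |
|---|---|---|
| item $\omega$ | $\xi$ | $(\xi,y)$ |
| space $E_z$, of dimension $n$ | $z^\perp$, $n=d-1$ | $\mathbb R$, $n=1$ |
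| unit vector $u(z,\omega)$ | $(\xi-\rho z)/R=\Pi_z\xi/R$ | $y$ |
| field $F_W(z)\in E_z$ | $\Pi_zW\Phi(\rho z)$ | $f(z)=W\Phi(z)$ |
| $\Psi(z)$ | $(z_az_b\Phi_j(\rho z))_{a,b,j}$ | $\Phi(z)$ |
| $D'$ | $d^2D$ | $D$ |
| $\bar D$ | $dD$ | $D$ |
| $\Gamma$ | $d^5R^{-4}\Lambda(D)$ | $\Lambda(D)$ |

In both cases, $u$ is uniform on the unit sphere of $E_z$ given $z$. So
$$\mathbb E[u\mid z]=0,\qquad n\,\mathbb E[\langle g,u\rangle u\mid z]=g\quad\text{for }g\in E_z.\tag{C.6}$$
Each coordinate of $F_W$ is a linear combination of the coordinates of $\Psi$; on the sphere this uses $\sum_az_a^2=1$. Write $P_\mu=P_{\xi_\mu}$ and $u_\mu=u(\cdot,\omega_\mu)$.

**Lemma C.3.**

1. Outside an event of probability at most $9\bar De^{-M/(65\Gamma)}$, no $W$ satisfies $\langle F_W,u_\mu\rangle>0$ $P_\mu$-almost everywhere for all $\mu$.
2. $\displaystyle\mathbb E\inf_W\frac1M\sum_\mu\int(1-\langle F_W,u_\mu\rangle)^2dP_\mu\ge1-21\sqrt{\Gamma\log(e\bar D)/M}$.

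*Proof.* Apply Lemma C.1 with a parameter $\eta$ to be chosen. Let $U=\{wF_W\}$, with the $L^2$ inner product. This space does not depend on the items and has dimension at most $\bar D$. The coordinates of its elements lie in $V$.

For a field $b(z,\omega)$, define the random element $[b]\in U$ by
$$\langle[b],F\rangle=\int\langle b(z,\omega),F(z)\rangle\,dP_\xi(z)\qquad\text{for all }F\in U.$$

**Step 1: second moments.** We claim that, for scalar $q\in L^2$ and $g\in U$,
$$n^2\,\mathbb E\|[qu]\|^2\le\frac{2\Gamma}\eta\|q\|^2,\qquad n^2\,\mathbb E\|[\langle g,u\rangle u]\|^2\le\frac{2\Gamma}\eta\|g\|^2.\tag{C.7}$$
The norm of a linear functional can only grow when $U$ is enlarged to all fields with coordinates in $V$. Thus
$$\|[b]\|^2\le\sum_{a,j}\Big(\int b_a\phi_j\,dP_\xi\Big)^2.$$
With labels, the two fields are $yq$ and $g$. Then (C.7) follows from Lemma C.2 and $\Lambda(L)\le2\Lambda(D)/\eta$.

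On the sphere, the two fields are $q\Pi_z\xi/R$ and $\langle g,\xi\rangle\Pi_z\xi/R^2$. Each has the form $b_a=\sum_IB_{aI}(z)\zeta_I$, where $\zeta$ is the unit vector $\xi$ or $\xi\otimes\xi$. Cauchy–Schwarz in $I$ and Lemma C.2 give
$$\mathbb E\|[b]\|^2\le\sum_{a,I,j}\|A(B_{aI}\phi_j)\|^2\le\Lambda(L)\sum_{a,I}\|B_{aI}\|^2.$$
The last sum equals $n\|q\|^2/R^2$ for the first field and $n\|g\|^2/R^4$ for the second. Since $\Lambda(L)\le2d^2\Lambda(D)/\eta$, (C.7) follows.

**Step 2: an estimator with nonnegative weights.** Take $\eta=1/2$. For $g\in U$, define
$$X_g(\omega)=n\,\big[(|g|+\langle g,u\rangle)\,u\big].$$
By (C.6) and (C.7),
$$\mathbb EX_g=g,\qquad\mathbb E\|X_g\|^2\le16\Gamma\|g\|^2.$$
Call $F\in U$ *feasible* if $\langle F,u_\mu\rangle\ge0$ $P_\mu$-almost everywhere for all $\mu$. Since $|g|+\langle g,u\rangle\ge0$, every feasible $F$ satisfies
$$\langle X_g(\omega_\mu),F\rangle\ge0\qquad\text{for all }g\in U\text{ and all }\mu.\tag{C.8}$$

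**Step 3: golfing.** Form $t=\lfloor M/m\rfloor$ disjoint batches of $m=\lceil64\Gamma\rceil\le65\Gamma$ items. From a starting point $g_0\in U$, define
$$g_i=g_{i-1}-\frac1m\sum_{\mu\in\text{batch }i}X_{g_{i-1}}(\omega_\mu).$$
Batch $i$ is independent of $g_{i-1}$, so $\mathbb E\|g_i\|^2\le\frac14\mathbb E\|g_{i-1}\|^2$. By (C.8), every feasible $F$ satisfies
$$\langle g_0,F\rangle\ge\langle g_t,F\rangle\ge-\|g_t\|\,\|F\|.$$

Run this recursion from each of $\pm e_1,\pm e_2,\dots$, where $(e_k)$ is an orthonormal basis of $U$, always using the same batches. Let $Z$ be the sum of $\|g_t\|^2$ over all runs. Then every feasible $F$ satisfies
$$\|F\|^2=\sum_k\langle e_k,F\rangle^2\le Z\|F\|^2.$$
By Markov's inequality, $\Pr[Z\ge1]\le2\bar D4^{-t}\le8\bar De^{-M/m}$.

Suppose that $Z<1$ and that $W$ is as in part 1. Then $wF_W$ is feasible, so it has norm zero. By Lemma C.1 it vanishes everywhere. Strict positivity now forces $P_\mu(w>0)=0$ for every $\mu$. Since $\mathbb EP_\mu(w>0)\ge1/2$, this has probability at most $2^{-M}$. Adding the two failure probabilities proves part 1.

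**Step 4: mean square.** Now take $\eta=\sqrt{\Gamma\log(e\bar D)/M}$. We may assume $\eta\le1/16$, since otherwise part 2 is trivial.

Define the positive semidefinite operator $S_\omega g=n[\langle g,u\rangle u]$ on $U$. By (C.6) and (C.7), $\mathbb ES_\omega=I$ and $\mathbb ES_\omega^2\preceq(2\Gamma/\eta)I$. By (B.5), the sample mean $\bar S$ satisfies $\bar S\succeq I/2$ except with probability at most
$$\bar De^{-\eta M/(16\Gamma)}=\bar D(e\bar D)^{-1/(16\eta)}\le e^{-1/(16\eta)}\le16\eta.$$

Let $G$ be the sample mean of $[wu]$, and let $a\in[0,1]$ be the sample mean of $\int w^2dP_\mu$. Then $\mathbb Ea\ge1-\eta$. Since $[wu]$ is centered, (C.7) gives $2n\,\mathbb E\|G\|^2\le4\Gamma/(\eta M)\le4\eta$.

Put $F=wF_W$. Multiplying the integrand by $w^2\le1$, we find that whenever $\bar S\succeq I/2$,
$$\frac1M\sum_\mu\int(1-\langle F_W,u_\mu\rangle)^2dP_\mu\ \ge\ a-2\langle G,F\rangle+\frac{\langle F,\bar SF\rangle}n\ \ge\ a-2n\|G\|^2.$$
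Otherwise we use that the left side is nonnegative. Its expected infimum is thus at least $1-\eta-4\eta-16\eta$. ∎

*Proof of Theorem 4.1.* Let $z$ lie in the support of $P_\mu$, and put $x=\rho z\in\partial\mathcal S_\mu$. Then $\xi_\mu-x=Ru_\mu$, $u_\mu\perp x$ and $\langle\xi_\mu,u_\mu\rangle=R$. If $|\mathcal T(x)-\xi_\mu|<R$, then $\langle\mathcal T(x),u_\mu\rangle>0$. Since $h>0$, this says $\langle F_W(z),u_\mu\rangle>0$. So part 1 follows from Lemma C.3(1).

For part 2, projecting the error onto $u_\mu$ gives
$$|W\Phi(x)-\xi_\mu|^2\ge R^2\big(1-\langle F_{W/R}(z),u_\mu\rangle\big)^2,$$
and Lemma C.3(2) applies. ∎

Parts 1 and 2 of Theorem 4.3 are exactly Lemma C.3 for the second column of the table. ∎

### C.5 Corollary 4.2.1

**Part 1.** Let $B=e^{\delta d}$ and $D=\lceil dB\rceil$. Let $G$ be a $D\times\infty$ matrix of independent $N(0,1/D)$ entries, independent of the patterns. The series defining $G\Phi(x)$ and $WG^\top$ converge almost surely; set them to zero where they do not.

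For each fixed $x$ and $W$ with $\|W\|_F^2\le B$, the vector $(WG^\top)(G\Phi(x))$ has mean $W\Phi(x)$. By the Gaussian product bound in Appendix C.2, its total variance is at most $2B/D\le2/d$. Hence the best model with the $D$ features $G\Phi$ has expected error at most $\mathbb E\mathcal L^\star+2/d$. Theorem 4.1(2) and Lemma 3.1 show that this error is at least $R^2-o(1)$.

**Part 2.** Gegenbauer's expansion gives
$$e^{\beta(t-1)}=\sum_\ell p_\ell Q_\ell(t),\qquad\sum_\ell p_\ell=1,\qquad p_\ell\propto N_\ell\, I_{\ell+d/2-1}(\beta),$$
where $I_\nu$ is the modified Bessel function. A harmonic $f$ of degree $\ell$ therefore has squared kernel norm $N_\ell\|f\|^2/p_\ell$. For $\nu\ge0$, Amos (1974) proves
$$\frac{\beta}{\nu+1+\sqrt{\beta^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(\beta)}{I_\nu(\beta)}\le\frac{\beta}{\nu+\sqrt{\beta^2+\nu^2}}.$$
Put $\lambda=\kappa(1+\kappa)$ and $s=(\ell+1)/d$. Uniformly in $\ell$,
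$$\frac{p_{\ell+1}}{p_\ell}=(1+o(1))\,\frac{1+s}{s}\cdot\frac{\lambda}{s+\frac12+\sqrt{\lambda^2+(s+\frac12)^2}}.$$
The function of $s$ on the right is strictly decreasing and equals $1$ at $s=\kappa$. So a mode $\ell$ of $p$ satisfies $\ell/d\to\kappa$. Since $p$ decays geometrically beyond $(\kappa+1)d$, this mode has $p_\ell=\Omega(1/d)$.

For this $\ell$, let $W$ be the minimum-norm weights with
$$W\Phi(x)=\sigma_\ell^{-1}\sum_\mu\xi_\mu Q_\ell(\langle z,\xi_\mu\rangle).$$
The summands are independent and centered, so
$$\mathbb E\mathcal L(W)=\frac{M-1}{N_\ell\sigma_\ell^2},\qquad\mathbb E\|W\|_F^2=\frac{N_\ell}{p_\ell}\cdot\frac{M}{N_\ell\sigma_\ell^2}.$$
By Lemma 3.1, the first quantity tends to $0$ and the second is $o(e^{\delta d})$. Thus $W$ meets the norm constraint with high probability. When it does not, $W=0$ has error $1$. Hence $\mathbb E\mathcal L^\star\to0$. ∎
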